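\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ds}{d_{\mathrm{stat}}}
\newcommand{\dc}{d_{\mathrm{comp}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\artanh}{artanh}

\title[Thresholds for covariate effects in blockmodels]{Statistical and computational thresholds for covariate effects in large stochastic blockmodels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Network data are often used to measure how an observed attribute affects linking when unobserved communities are held fixed. We determine when this is possible in the logistic stochastic blockmodel with $n$ nodes, $K\le n/\log^2 n$ unobserved blocks, average degree of order $d$, and a binary covariate that may be correlated with the blocks. We impose no condition on the sizes, separation or spectrum of the blocks. On the statistical side, the covariate effect can be estimated uniformly consistently if and only if $d\gg\log K+K\sqrt{(\log K)/n}$. This range includes networks whose link probabilities cannot be estimated. On the computational side, we give polynomial-time estimators for $d\gg\min\{K,\sqrt{n\log n}\}$, and we prove that all polynomials of degree $n^{\varepsilon/10}$ fail for $d\le\min\{K,\sqrt n\}^{1-\varepsilon}$. The estimators rest on a formula that expresses the effect as the max--min value of the Mantel--Haenszel statistic. When the covariate is independent of the blocks and $K\le\sqrt{n\log n}$, we also find the minimax rate for every smooth link function.
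\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
People who share a gender, a residence or an occupation are more likely to be linked in a social network. They also tend to share traits that the researcher does not see. The quantity of interest is usually the effect of the observed attribute with those traits held fixed. \citet{MHCP} study this effect, denoted $\beta$, in a stochastic blockmodel (SBM) with $K$ unobserved blocks. Likelihood methods for this model involve a search over partitions of the nodes, so they propose a spectral estimator. They prove that it is asymptotically normal when $K$ and the block parameters are fixed and the average degree $d$ grows faster than $\sqrt n$.

Large social networks have small degrees and many communities, some of them tiny and some nearly alike. Two questions follow. How much unobserved structure can be controlled for in a network of a given density? And does a researcher lose anything by insisting on a fast algorithm?

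The literature on covariates mostly proceeds by first recovering the latent structure. This is done for a fixed number of distinct blocks by \citet{Hehir}, \citet{MaSuZhang} and \citet{KitamuraLaage}. \citet{Choi} analyze likelihood-based clustering with $K=O(\sqrt n)$. \citet{Zeleneev} allows nonparametric heterogeneity, and matches similar nodes after estimating the link probabilities. Any method that begins by estimating these probabilities faces a known barrier: their minimax relative squared error is of order $\min\{1,(\log K+K^2/n)/d\}$ \citep{GaoLuZhou,KTV}.

Statistical and computational thresholds have been studied for detecting and recovering communities \citep{Banks,Chin,Carpentier}, for counting them \citep{Rush}, and for estimating the link probabilities \citep{LuoGao}. These results do not settle either question above. The effect $\beta$ is a single number, and it might be estimable when the blocks are not.

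\subsection{Overview of the contributions}
We answer both questions for the logistic model of \citet{MHCP}. The answers involve two critical degrees,
\begin{equation}\label{eq:thresholds}
\ds=\log K+K\sqrt{\frac{\log K}{n}},\qquad \dc=\min\{K,\sqrt n\}.
\end{equation}

First, $\beta$ can be estimated uniformly consistently if and only if $d/\ds\to\infty$ (Theorem~\ref{thm:stat}). The covariate may be correlated with the blocks, and the blocks may be arbitrarily small or similar. The threshold passes the barrier described above. With $K=n^{3/4}$, for example, estimating the link probabilities requires $d\gg n^{1/2}$, while estimating $\beta$ requires only $d\gg n^{1/4}\sqrt{\log n}$.

Second, $\beta$ can be estimated in polynomial time when $d\gg\min\{K,\sqrt{n\log n}\}$ (Theorem~\ref{thm:poly}). When $d\le\dc^{1-\varepsilon}$, there are two blockmodels whose effects differ by a constant and which no polynomial of degree $n^{\varepsilon/10}$ can separate (Theorem~\ref{thm:ld}). For $K=n^a$ and $d=n^b$ with $0<a,b<1$, this gives three phases.
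\begin{center}
\smallskip
\begin{tabular}{l|l}
\hline\hline
$b<a-\frac12$ & no estimator is uniformly consistent\\
$a-\frac12<b<\min\{a,\frac12\}$ & exhaustive search succeeds, low-degree polynomials fail\\
$b>\min\{a,\frac12\}$ & a polynomial-time estimator succeeds\\
\hline\hline
\end{tabular}
\smallskip
\end{center}
The degree $\sqrt n$, which enters the analysis of \citet{MHCP} as a condition for controlling a remainder, reappears here as the computational threshold when the number of blocks is large.

Third, both lower bounds hold even if the covariate is assigned by coin tosses, so they are not caused by confounding. Their source is the curvature of the link function. For an independent covariate and $K\le\sqrt{n\log n}$, the minimax rate is $(nd)^{-1/2}$ for affine and exponential links and $(nd)^{-1/2}+(\log K)/d$ for all other links (Theorem~\ref{thm:link}).

The upper bounds start from three known ideas. The statistic of \citet{MH} remains consistent when strata are sparse \citep{Breslow}. Omitting an independent regressor attenuates a logistic coefficient, but causes no bias under affine and exponential links \citep{Gail,NeuhausJewell}. Nodes can be matched through their links to third nodes \citep{ZhangLevinaZhu,Auerbach}, and in particular matched on latent type across covariate values \citep{Zeleneev}. The new step is a max--min formula for $\beta$ that requires neither the strata nor a way of checking that a proposed stratification is correct.

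The statistical lower bound is a second moment calculation in the spirit of \citet{Banks}. The computational lower bound uses the method of \citet{SchrammWein}, in the two-model form due to \citet{Rush}. We apply it to blockmodels obtained by combining a Hadamard matrix with a construction of \citet{ELS}.

\section{Background and methodology}

\subsection{Stochastic blockmodels with a nodal covariate}
Node $i$ has an unobserved block $\tau_i\in\{1,\dots,K\}$ and an observed covariate $Z_i\in\{0,1\}$. The pairs $(\tau_i,Z_i)$ are i.i.d., with $\PP(\tau_i=k)=\pi_k$ and $\PP(Z_i=1\mid\tau_i=k)=b_k$. The adjacency matrix $\bm A$ is symmetric with zero diagonal, and for $i<j$
\begin{equation}\label{eq:model}
A_{ij}\mid\bm\tau,\bm Z\overset{ind}{\sim}Bernoulli(\rho\,\theta_{ij}),\qquad
\theta_{ij}=h\big(B_{\tau_i\tau_j}+\beta\bm 1_{\{Z_i=Z_j\}}\big).
\end{equation}
Here $\bm B$ is a symmetric $K\times K$ matrix, $\rho\in(0,1]$ is a sparsity factor, and $d=n\rho$. Except in Section~\ref{sec:link}, the link is logistic, $h(u)=1/(1+\exp(-u))$.

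Fix $M>0$ and $\kappa\in(0,1/2]$. Let $\mathcal P_K$ be the class of models \eqref{eq:model} with
\[
|B_{k\ell}|\le M,\qquad|\beta|\le M,\qquad\kappa\le b_k\le1-\kappa .
\]
The vector $\bm\pi$ is unrestricted, so $K$ is only an upper bound on the number of blocks. The last condition says that the covariate varies within blocks. Without any such variation $\beta$ could be absorbed into $\bm B$. Let $\mathcal P_K^\perp$ be the subclass with $b_1=\dots=b_K$, in which the covariate is independent of the blocks. The minimax risk of a class $\mathcal P$ is
\[
R(\mathcal P)=\inf_{\widehat\beta}\sup_{\mathcal P}\E|\widehat\beta(\bm A,\bm Z)-\beta| .
\]

The researcher knows $h$, $\rho$ and the bounds $K,M,\kappa$. Positive constants $c,C$ depend only on $M,\kappa,h$ and may change between lines. \emph{Throughout, $n$ exceeds such a constant, $2\le K\le n/\log^2n$, and $1\le d\le n$.}

\subsection{The effect of pooling in a 2-block SBM}\label{sec:example}
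Call a dyad $\{i,j\}$ \emph{like} if $Z_i=Z_j$ and \emph{unlike} otherwise. Take $p_0<p_1$ with $p_0+p_1=1$, and $0\le\lambda<p_0$. Let $U_{ij}\in\{-1,1\}$ be a symmetric function of $(\tau_i,\tau_j)$, and set
\begin{equation}\label{eq:example}
\theta_{ij}=p_1+\lambda U_{ij}\ \text{ on like dyads},\qquad
\theta_{ij}=p_0+\lambda U_{ij}\ \text{ on unlike dyads}.
\end{equation}
The odds ratio is the same for both values of $U_{ij}$. Hence this is a model of the form \eqref{eq:model}, with
\begin{equation}\label{eq:betalambda}
\beta(\lambda)=\log\frac{p_1^2-\lambda^2}{p_0^2-\lambda^2},
\end{equation}
which has a positive derivative in $\lambda^2$.

For instance, take two equal blocks independent of the covariate, with $U_{ij}=1$ within blocks and $U_{ij}=-1$ between them. If $(p_0,p_1,\lambda)=(0.4,0.6,0.3)$, the odds ratio is $27/7$. A researcher who pools the blocks finds $9/4$. Thus blocks that go undetected change the answer even without confounding. The error is toward zero, which suggests searching for the partition that gives the largest estimated effect. That search alone would fail, because a partition can also create confounding. We therefore let an opponent choose the nodes on which the partition is evaluated.

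\subsection{A max--min formula for the covariate effect}
Let $I=\{1,\dots,\lfloor n/2\rfloor\}$, let $J$ contain the other nodes, and put $m=\lceil\kappa n/8\rceil$. A \emph{stratification} $x$ has two parts. The first is a family of disjoint \emph{row groups} in $I$, of total size $2m$, each containing equally many nodes with $Z=0$ and $Z=1$. The second is a partition of $J$ into \emph{column groups}. We call $x$ a \emph{$K$-stratification} if it has at most $K$ groups of each kind. We call it a \emph{pairing} if its row groups are pairs and its column groups are single nodes. A \emph{test set} is a subset $T\subset J$ of size $2m$.

Given $x$ and $T$, a \emph{stratum} is a nonempty set of dyads of the form (row group) $\times$ (column group $\cap\,T$). Stratum $s$ has equally many like and unlike dyads, say $n_s$ of each, and $\sum_sn_s=2m^2$. For a matrix $\bm Y$, let $\bar Y^1_s$ and $\bar Y^0_s$ be its averages over the like and unlike dyads of $s$. Define
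\begin{equation}\label{eq:FG}
F(x,T)=\sum_s\frac{n_s}{2m^2}\big(\bar Y_s^1-\bar Y_s^0\big),\qquad
G(x,T)=\sum_s\frac{n_s}{2m^2}\big(\bar Y_s^1+\bar Y_s^0-2\bar Y_s^1\bar Y_s^0\big).
\end{equation}
The ratio $(G+F)/(G-F)$ is the Mantel--Haenszel odds ratio. Call two nodes \emph{twins} if they have the same block and different covariates.

\begin{lemma}\label{lem:game}\textbf{Max--min formula}\\
Suppose that each of $I$ and $J$ contains $m$ disjoint pairs of twins. Put $t^*=\tanh(\beta/2)$ and $\eta=h(-2M)$, and evaluate \eqref{eq:FG} at $\bm Y=\bm\theta$.
\begin{enumerate}
\item[(a)] $G(x,T)\ge\eta$ for all $x$ and $T$.
\item[(b)] There is a stratification $x^*$ with $F(x^*,T)=t^*G(x^*,T)$ for every $T$. It can be taken to be a $K$-stratification, and it can also be taken to be a pairing.
\item[(c)] There is a test set $T^*$ such that $F(x,T^*)$ lies between $0$ and $t^*G(x,T^*)$ for every $x$.
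\end{enumerate}
In particular, $\tanh(\beta/2)=\max_x\min_TF(x,T)/G(x,T)$ when $\beta\ge0$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\subsection{Overview of the method}
Given a family of stratifications and estimates $\widehat F,\widehat G$, we proceed as follows.\footnote{If no stratification exists, we return $0$.}
\begin{enumerate}
\item Let $\widehat t_+$ be the largest $t\in\{0,1/n,\dots,1\}$ with $\max_x\min_T\{\widehat F(x,T)-t\widehat G(x,T)\}\ge0$. Set $\widehat t_+=0$ if there is no such $t$.
\item Define $\widehat t_-$ in the same way, with $-\widehat F$ in place of $\widehat F$.
\item Project $\widehat t_+-\widehat t_-$ onto $[-\tanh(M/2),\tanh(M/2)]$ and apply $2\artanh(\cdot)$.
\end{enumerate}
We use three versions of this procedure.

The \emph{exhaustive estimator} $\widehat\beta^{ex}$ searches over $K$-stratifications and evaluates \eqref{eq:FG} at $\bm Y=\bm A/\rho$. In the product $\bar Y^1_s\bar Y^0_s$, and only there, each factor is capped at
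\[
\Lambda=16+K/\sqrt{n\log K}.
\]
The cap stops the search from exploiting small strata that contain a few links by chance.

The \emph{codegree estimator} $\widehat\beta^{co}$ searches over pairings and uses $\bm Y=\bm A/\rho$ with no cap. It does not depend on $K$.

The \emph{spectral estimator} $\widehat\beta^{sp}$ searches over pairings and uses $\bm Y=\widehat{\bm\theta}$, an adjacency spectral estimate. To compute $\widehat{\bm\theta}$, we delete the links of nodes with degree above $2d$, keep the $2K$ eigenvalues of largest magnitude, divide by $\rho$, and project the entries onto $[0,1]$.

For pairings, \eqref{eq:FG} is bilinear in the indicator vectors of the set of pairs and of $T$. In the last two estimators we let these vectors range over their convex hulls. The hulls are the polytope of fractional bipartite matchings of size $m$ and the set $\{w\in[0,1]^J:\sum_jw_j=2m\}$. By duality, each max--min is then a linear program of polynomial size.

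\section{Asymptotic theory}

\subsection{Main theoretical result}

\begin{theorem}\label{thm:stat}\textbf{Statistical threshold for $\beta$}\\
With $\ds$ as in \eqref{eq:thresholds},
\[
c\min\Big\{1,\frac{\ds}{d}\Big\}\le R(\mathcal P_K^\perp)\le R(\mathcal P_K)\le\sup_{\mathcal P_K}\E|\widehat\beta^{ex}-\beta|\le C\Big(\sqrt{\frac{\log K}{d}}+\frac{\ds}{d}\Big).
\]
Consequently, along any sequence $(K_n,d_n)$, a uniformly consistent estimator of $\beta$ exists if and only if $d/\ds\to\infty$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

When $K\ge\sqrt{nd}$ the bounds match, and the minimax rate is $\min\{1,Kd^{-1}\sqrt{(\log K)/n}\}$. In this range a typical pair of blocks has at most a bounded number of links. The threshold then has a simple interpretation. Information about the product term in $G$ comes from pairs of blocks that have both a like link and an unlike link. With equal blocks there are about $(nd/K)^2$ such pairs. Estimation becomes possible when their number exceeds $n\log K$, the logarithm of the number of partitions.

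\subsection{Estimation in polynomial time}

\begin{theorem}\label{thm:poly}\textbf{Polynomial-time estimators}\\
The spectral and codegree estimators satisfy
\[
\sup_{\mathcal P_K}\E|\widehat\beta^{sp}-\beta|\le C\sqrt{\frac Kd},\qquad
\sup_{\mathcal P_K}\E|\widehat\beta^{co}-\beta|\le C\,\frac{\sqrt{n\log n}}{d}.
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The first bound combines Lemma~\ref{lem:game} with a standard spectral error bound. The second holds for every $K$ in our range, even though the codegree estimator never estimates a link probability.

\subsection{A computational barrier}
A \emph{polynomial of degree $D$} is a statistic $f(\bm A,\bm Z)$ that is a polynomial of degree at most $D$ in the entries of $\bm A$, with coefficients that may depend on $\bm Z$ in any way. Subgraph counts, walk counts and power iterations are of this form. The failure of polynomials of degree much larger than $\log n$ is widely used as evidence of computational hardness \citep{Hopkins,SchrammWein}, although it is not a proof that every efficient algorithm fails.

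\begin{theorem}\label{thm:ld}\textbf{Failure of low-degree polynomials}\\
For every $\varepsilon\in(0,1)$ there is a $K_0$ such that the following holds whenever $\dc\ge K_0$. There are two models in $\mathcal P_K^\perp$, indexed by $0$ and $1$, with
\[
\beta_1-\beta_0\ge c\min\Big\{1,\frac{\dc^{1-\varepsilon}}{d}\Big\},
\]
such that every polynomial $f$ of degree $n^{\varepsilon/10}$ satisfies
\begin{equation}\label{eq:ld}
|\E_1f-\E_0f|\le\dc^{-1}\sqrt{\Var_0f}.
\end{equation}
In particular, $f$ has root mean squared error at least $(\beta_1-\beta_0)/3$ for $\beta$ in one of the two models. The constant $c$ does not depend on $\varepsilon$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The polynomial may be designed with full knowledge of $\bm\pi$ and $\bm B$ in both models. The gap between Theorems~\ref{thm:stat} and~\ref{thm:ld} is already present at bounded degree. If $K$ is a large constant and $\log K\ll d\le K^{1-\varepsilon}$, then $\widehat\beta^{ex}$ has small risk, while every low-degree polynomial has worst-case root mean squared error at least $c$.

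\subsection{Independent covariates and general link functions}\label{sec:link}
Now let $h:[-2M,2M]\to(0,1)$ be any twice continuously differentiable function with $h'>0$. The ratio $h''/h'$ is constant exactly when $h$ is affine or has the form $a_0+a_1\exp(a_2u)$.

\begin{theorem}\label{thm:link}\textbf{Minimax rates for an independent covariate}\\
Let $K\le\sqrt{n\log n}$. If $h''/h'$ is not constant, then
\[
R(\mathcal P_K^\perp)\asymp\min\Big\{1,\ \frac1{\sqrt{nd}}+\frac{\log K}{d}\Big\},
\]
and a polynomial-time estimator has risk at most $C\{(nd)^{-1/2}+K/d\}$. If $h''/h'$ is constant, then $R(\mathcal P_K^\perp)\asymp(nd)^{-1/2}$, and this rate is attained in polynomial time.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

For the logistic link, Theorem~\ref{thm:ld} shows that low-degree polynomials cannot improve the exponent of $K$ in the term $K/d$. The theorem also bears on the central limit theorem of \citet{MHCP}, in which the standard error has order $(nd)^{-1/2}$ and the bias has order $1/d$. Even with two blocks, no bias correction can remove an error of order $1/d$ uniformly over the model.

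\section{Conclusion}
The effect of a covariate in a logistic blockmodel can be estimated in networks far too sparse for the link probabilities to be estimated. The required degree is $\ds$. Low-degree methods require roughly $\dc$, and spectral and codegree methods attain that level.

Several questions remain. For $K<\sqrt{nd}$, we have found the threshold for consistency over $\mathcal P_K$ but not the exact rate. Over $\mathcal P_K^\perp$ the rate is open for $\sqrt{n\log n}<K<\sqrt{nd}$. The lower bounds concern sparsity that multiplies the link function, as in \eqref{eq:model}. If sparsity instead enters through a diverging intercept, the logistic link is nearly exponential, and Theorem~\ref{thm:link} suggests different behavior. Finally, it would be useful to derive the computational barrier from a standard hardness assumption.

\begin{thebibliography}{99}
\small
\bibitem[Auerbach(2022)]{Auerbach} Auerbach, E. (2022). Identification and estimation of a partially linear regression model using network data. \emph{Econometrica} 90.
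\bibitem[Banks et al.(2016)]{Banks} Banks, J., C. Moore, J. Neeman and P. Netrapalli (2016). Information-theoretic thresholds for community detection in sparse networks. \emph{Conference on Learning Theory}.
\bibitem[Breslow(1981)]{Breslow} Breslow, N. (1981). Odds ratio estimators when the data are sparse. \emph{Biometrika} 68.
\bibitem[Carpentier et al.(2025)]{Carpentier} Carpentier, A., C. Giraud and N. Verzelen (2025). Phase transition for stochastic block model with more than $\sqrt n$ communities. arXiv:2509.15822.
\bibitem[Chin et al.(2025)]{Chin} Chin, B., E. Mossel, Y. Sohn and A. S. Wein (2025). Stochastic block models with many communities and the Kesten--Stigum bound. arXiv:2503.03047.
\bibitem[Choi et al.(2012)]{Choi} Choi, D. S., P. J. Wolfe and E. M. Airoldi (2012). Stochastic blockmodels with a growing number of classes. \emph{Biometrika} 99.
\bibitem[Erd\H{o}s et al.(1979)]{ELS} Erd\H{o}s, P., L. Lov\'asz and J. Spencer (1979). Strong independence of graphcopy functions. In \emph{Graph Theory and Related Topics}. Academic Press.
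\bibitem[Gail et al.(1984)]{Gail} Gail, M. H., S. Wieand and S. Piantadosi (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. \emph{Biometrika} 71.
\bibitem[Gao et al.(2015)]{GaoLuZhou} Gao, C., Y. Lu and H. H. Zhou (2015). Rate-optimal graphon estimation. \emph{Annals of Statistics} 43.
\bibitem[Hehir et al.(2022)]{Hehir} Hehir, J., X. Niu and A. Slavkovi\'c (2022). Perfect spectral clustering with discrete covariates. arXiv preprint.
\bibitem[Hopkins(2018)]{Hopkins} Hopkins, S. B. (2018). \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University.
\bibitem[Kitamura and Laage(2024)]{KitamuraLaage} Kitamura, Y. and L. Laage (2024). Estimating stochastic block models in the presence of covariates. arXiv preprint.
\bibitem[Klopp et al.(2017)]{KTV} Klopp, O., A. B. Tsybakov and N. Verzelen (2017). Oracle inequalities for network models and sparse graphon estimation. \emph{Annals of Statistics} 45.
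\bibitem[Le et al.(2017)]{LLV} Le, C. M., E. Levina and R. Vershynin (2017). Concentration and regularization of random graphs. \emph{Random Structures and Algorithms} 51.
\bibitem[Luo and Gao(2024)]{LuoGao} Luo, Y. and C. Gao (2024). Computational lower bounds for graphon estimation via low-degree polynomials. \emph{Annals of Statistics} 52.
\bibitem[Ma et al.(2022)]{MaSuZhang} Ma, S., L. Su and Y. Zhang (2022). Detecting latent communities in network formation models. \emph{Journal of Machine Learning Research} 23.
\bibitem[Mantel and Haenszel(1959)]{MH} Mantel, N. and W. Haenszel (1959). Statistical aspects of the analysis of data from retrospective studies of disease. \emph{Journal of the National Cancer Institute} 22.
\bibitem[Mele et al.(2023)]{MHCP} Mele, A., L. Hao, J. Cape and C. E. Priebe (2023). Spectral estimation of large stochastic blockmodels with discrete nodal covariates. \emph{Journal of Business and Economic Statistics} 41. First arXiv version 2019.
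\bibitem[Mingo and Speicher(2012)]{MingoSpeicher} Mingo, J. A. and R. Speicher (2012). Sharp bounds for sums associated to graphs of matrices. \emph{Journal of Functional Analysis} 262.
\bibitem[Neuhaus and Jewell(1993)]{NeuhausJewell} Neuhaus, J. M. and N. P. Jewell (1993). A geometric approach to assess bias due to omitted covariates in generalized linear models. \emph{Biometrika} 80.
\bibitem[Rush et al.(2023)]{Rush} Rush, C., F. Skerman, A. S. Wein and D. Yang (2023). Is it easier to count communities than find them? \emph{Innovations in Theoretical Computer Science}.
\bibitem[Schramm and Wein(2022)]{SchrammWein} Schramm, T. and A. S. Wein (2022). Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics} 50.
\bibitem[Tropp(2012)]{Tropp} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.
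\bibitem[Zeleneev(2026)]{Zeleneev} Zeleneev, A. (2026). Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.
\bibitem[Zhang et al.(2017)]{ZhangLevinaZhu} Zhang, Y., E. Levina and J. Zhu (2017). Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika} 104.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs}
We first prove the max--min formula and the upper bounds that follow from it. We then record two facts about graphs that are used in both lower bounds. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Proof of LEMMA \ref{lem:game}}
Write $h_1(u)=h(u+\beta)$ and $h_0(u)=h(u)$. The logistic identity $h_1(1-h_0)=\exp(\beta)h_0(1-h_1)$ is equivalent to
\begin{equation}\label{eq:yule}
h_1-h_0=t^*(h_1+h_0-2h_1h_0).
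\end{equation}

(a) All entries of $\bm\theta$ lie in $[\eta,1-\eta]$. Each bracket in $G$ equals $\bar\theta^1_s(1-\bar\theta^0_s)+(1-\bar\theta^1_s)\bar\theta^0_s$, which is therefore at least $\eta$.

(b) Take $m$ disjoint pairs of twins in $I$. They define a pairing. They also define a $K$-stratification, if we merge the pairs from each block and partition $J$ by block. In both cases $B_{\tau_i\tau_j}$ is constant on every stratum, whatever $T$ is. Now apply \eqref{eq:yule} in each stratum.

(c) Let $T^*$ be a union of $m$ disjoint pairs of twins in $J$, and fix $x$. A row $i$ and a pair of twins in $T^*$ give one like dyad and one unlike dyad with the same value of $B_{\tau_i\tau_j}$. So the empirical distribution $\nu$ of $B_{\tau_i\tau_j}$ over the like dyads in the strata equals its empirical distribution over the unlike dyads. By \eqref{eq:yule},
\[
F(x,T^*)=\int(h_1-h_0)\,\mathrm d\nu=t^*G^*,\qquad G^*=\int(h_1+h_0-2h_1h_0)\,\mathrm d\nu\ge0 .
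\]
Draw a stratum $s$ with probability $n_s/(2m^2)$. Within it, draw a like dyad and an unlike dyad uniformly and independently, and let $X,X'$ be their values of $B_{\tau_i\tau_j}$. Both have law $\nu$. Since $h_1$ and $h_0$ are increasing, the rearrangement inequality gives
\[
\sum_s\frac{n_s}{2m^2}\bar\theta^1_s\bar\theta^0_s=\E[h_1(X)h_0(X')]\le\int h_1h_0\,\mathrm d\nu .
\]
Thus $G(x,T^*)\ge G^*$, which proves (c). \qed

\subsection{Proof of the upper bounds in THEOREMS \ref{thm:stat} and \ref{thm:poly}}\label{app:upper}
\mbox{}

\medskip\noindent\textbf{STEP 1: there are enough twins}\\
Let $n_{kz}$ count the nodes of $I$ with block $k$ and covariate $z$. Its mean is at least $\kappa\pi_k|I|$ and its variance is at most $\pi_k|I|$. Hence
\[
\E\sum_k\min\{n_{k0},n_{k1}\}\ge\kappa|I|-2\sqrt{K|I|}\ge\kappa n/4 .
\]
Changing one node changes the sum by at most one. The same applies to $J$. By the bounded differences inequality, the hypothesis of Lemma~\ref{lem:game} fails with probability at most $2\exp(-cn)$. This is negligible, since $|\widehat\beta-\beta|\le2M$. We condition on a value of $(\bm\tau,\bm Z)$ for which the hypothesis holds.

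\medskip\noindent\textbf{STEP 2: reduce to a uniform deviation}\\
Let $F,G$ be evaluated at $\bm\theta$, and let $\Delta$ be the maximum of $|\widehat F-F|+|\widehat G-G|$ over the stratifications and test sets in use. For pairings, bilinearity extends both this bound and Lemma~\ref{lem:game} to the convex hulls.

Suppose that $\beta\ge0$. Using $T^*$, any $t$ accepted in the definition of $\widehat t_+$ satisfies $(t^*-t)G(x,T^*)\ge-\Delta$ for some $x$. So $\widehat t_+\le t^*+\Delta/\eta$. Similarly, $F(x,T^*)\ge0$ gives $\widehat t_-\le\Delta/\eta$. Using $x^*$, every grid point $t\le t^*-\Delta/\eta$ is accepted, so $\widehat t_+\ge t^*-\Delta/\eta-1/n$. The case $\beta\le0$ follows on replacing $F$ by $-F$. Therefore
\[
|\widehat\beta-\beta|\le C(\Delta+1/n),
\]
and it remains to bound $\E\Delta$.

We use the usual maximal inequality. If $X_1,\dots,X_N$ satisfy $\log\E\exp(uX_j)\le vu^2$ for $|u|\le1/b$, then
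\begin{equation}\label{eq:max}
\E\max_j|X_j|\le C\big(\sqrt{v\log2N}+b\log2N\big).
\end{equation}
A sum of independent Bernoulli variables with total mean at most $\mu$ satisfies this condition, after centering, with $v=\mu$ and $b=1$.

\medskip\noindent\textbf{STEP 3: the codegree estimator}\\
When $\bm Y=\bm A/\rho$, each linear term in \eqref{eq:FG} is a sum of $2m^2$ entries of $\bm A$, divided by $2m^2\rho\asymp nd$. It depends on $(x,T)$ only through the set of nodes used, for which there are at most $2^n$ choices. By \eqref{eq:max}, the linear terms contribute at most $Cd^{-1/2}$ to $\E\Delta$.

For a pairing, the product term is a sum of $2m^2$ independent Bernoulli variables $A_{ij}A_{i'j}$, each with mean at most $\rho^2$, divided by $2m^2\rho^2\asymp d^2$. There are at most $\exp(Cn\log n)$ choices of $(x,T)$. So this term contributes at most $C(y+y^2)$, where $y=\sqrt{n\log n}/d$. The claimed bound is trivial if $y>1$, and $d^{-1/2}\le y$ because $d\le n$. This proves the bound for $\widehat\beta^{co}$.

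\medskip\noindent\textbf{STEP 4: the exhaustive estimator}\\
The linear terms are covered by Step 3. For the capped products we need the following lemma, whose bounds hold however small the stratum is.

\begin{lemma}\label{lem:cap}
Let $N_0,N_1$ be independent sums of independent Bernoulli variables, each with total mean at most $\mu>0$, and let $\Lambda\ge16$. Write $\min\{N_a/\mu,\Lambda\}=y_a+\xi_a$, where $y_a$ is the mean. Then
\begin{gather*}
0\le\E N_a/\mu-y_a\le\frac1{\mu\Lambda},\qquad
\E\exp(u\mu\xi_a)\le\exp(2\mu u^2)\quad\text{for }|u|\le1,\\
\E\exp(u\mu\xi_0\xi_1)\le\exp(Cu^2)\quad\text{for }|u|\le1/\Lambda .
\end{gather*}
\end{lemma}
\begin{proof}
The first claim follows from $(w-b)_+\le w^2/(4b)$, applied with $w=(N_a-\E N_a)/\mu$ and $b=\Lambda-1$. For the second, let $N_a'$ be an independent copy of $N_a$. Capping is a contraction, so symmetrization gives
\[
\E\exp(u\mu\xi_a)\le\E\cosh\{u(N_a-N_a')\}\le\exp\{2\mu(\cosh u-1)\}\le\exp(2\mu u^2).
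\]

For the third claim put $V=\mu\xi_0^2$, so that $\E V\le1$. Since $|u\xi_0|\le1$, we may condition on $\xi_0$ and apply the second claim:
\[
\E\exp(u\mu\xi_0\xi_1)\le\E\exp(2u^2V)\le1+2u^2\,\E[V\exp(2V/\Lambda^2)].
\]
If $\mu\le1$, then $V\le\Lambda^2$ and the last expectation is at most $\exp(2)$. If $\mu>1$, the second claim gives $\PP(|\xi_0|>w)\le2\exp(-\mu\min\{w^2/8,w/2\})$, so $\E V^2\le C$. Together with $|\xi_0|\le\Lambda$, it also gives $\PP(V>v)\le2\exp\{-v/(2\Lambda)\}$. Since $4/\Lambda^2\le1/(4\Lambda)$, we get $\E\exp(4V/\Lambda^2)\le C$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Apply the lemma in stratum $s$ with $\mu_s=\rho n_s$. Multiplied by $2m^2\rho=\sum_s\mu_s$, the error in the weighted sum of products is
\[
\sum_s\mu_s\big(y_{s0}y_{s1}-\bar\theta_s^0\bar\theta_s^1\big)+\sum_s\mu_s\big(y_{s0}\xi_{s1}+y_{s1}\xi_{s0}\big)+\sum_s\mu_s\xi_{s0}\xi_{s1}.
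\]
There are at most $K^2$ strata, they use disjoint dyads, and $0\le y_{sa}\le1$. The first sum is at most $2K^2/\Lambda$ in absolute value. The second satisfies the condition of \eqref{eq:max} with $(v,b)=(Cnd,1)$, and the third with $(v,b)=(CK^2,\Lambda)$. There are at most $(2K+2)^n$ choices of $(x,T)$. Therefore
\[
\E\Delta\le\frac C{nd}\Big(\frac{K^2}\Lambda+n\sqrt{d\log K}+K\sqrt{n\log K}+\Lambda n\log K\Big)\le C\Big(\sqrt{\frac{\log K}d}+\frac{\ds}d\Big).
\]

\medskip\noindent\textbf{STEP 5: the spectral estimator}

\begin{lemma}[\citealp{LLV}, Theorem 2.1]\label{lem:llv}
Let $\bm A$ have independent links with probabilities at most $d/n$. With probability at least $1-1/n$ the following holds. If the links of any set of at most $10n/d$ nodes are deleted, and the resulting matrix $\bm A'$ has maximal degree $d'$, then $\|\bm A'-\E\bm A\|\le C(\sqrt d+\sqrt{d'})$.
\end{lemma}

A node has degree above $2d$ with probability at most $\exp(-d/3)$. By Markov's inequality, there are more than $10n/d$ such nodes with probability at most $C/d$. Define the diagonal of $\bm\theta$ by \eqref{eq:model}, so that $\bm\theta$ has rank at most $2K$ and $\|\E\bm A-\rho\bm\theta\|\le1$. Lemma~\ref{lem:llv} gives $\|\bm A'-\rho\bm\theta\|\le C\sqrt d$ with probability at least $1-C/d$. On this event, the rank-$2K$ truncation of $\bm A'$ differs from $\rho\bm\theta$ by a matrix of rank at most $4K$ and norm at most $2C\sqrt d$. Projecting entries onto $[0,1]$ does not increase the error, so
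\begin{equation}\label{eq:spec}
n^{-2}\,\E\|\widehat{\bm\theta}-\bm\theta\|_F^2\le CK/d .
\end{equation}
Each dyad occurs at most once in \eqref{eq:FG}, and all entries lie in $[0,1]$. Hence $\Delta\le Cn^{-2}\sum_{i,j}|\widehat\theta_{ij}-\theta_{ij}|$, and $\E\Delta\le C\sqrt{K/d}$. \qed

\subsection{Even graphs}
We identify a graph $H$ with a set of dyads of $\{1,\dots,n\}$. It has $e=e(H)$ edges and $v=v(H)$ non-isolated vertices, and $\rk(H)$ is $v$ minus the number of components. For a matrix $\bm U$ write $\bm U^H=\prod_{\{i,j\}\in H}U_{ij}$. A graph is \emph{even} if all its degrees are even, in which case $e\ge v$. For $e\ge v$, the number of graphs with $v$ vertices and $e$ edges is at most
\begin{equation}\label{eq:count}
\frac{n^v}{v!}\cdot\frac{(v^2/2)^e}{e!}\le4^en^ve^{\,e-v}.
\end{equation}
This follows from $j!\ge j^j\exp(-j)$. The letter $e$ always denotes a number of edges.

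Let $\bm S$ be a symmetric $k\times k$ matrix of signs. Give the nodes i.i.d. uniform types $(\epsilon_i,\sigma_i)\in\{-1,1\}\times\{1,\dots,k\}$, and define
\begin{equation}\label{eq:U}
U_{ij}=\epsilon_i\epsilon_jS_{\sigma_i\sigma_j}.
\end{equation}
This array has $2k$ blocks. When $k$ is a power of two and $\bm S$ is the Sylvester--Hadamard matrix, we call it the \emph{Hadamard array}. In that case $\|\bm S\|=\sqrt k$. The next bound is a special case of a result of \citet{MingoSpeicher}, and we include a short proof.

\begin{lemma}\label{lem:had}
For the Hadamard array, $\E\bm U^H=0$ unless $H$ is even. If $H$ is even, then $|\E\bm U^H|\le k^{e/2-\rk(H)}$.
\end{lemma}
\begin{proof}
Averaging over the signs $\epsilon_i$ gives the first claim. The expectation factors over components, so let $H$ be connected and even. Choose an Euler tour and attach a random diagonal unitary matrix $\bm D_r$ to its $r$th visit to a vertex, $r=1,\dots,e$. For each vertex and each diagonal position, let the phases attached to the visits to that vertex be uniform subject to their product being one. Make these choices independently across vertices and positions. Averaging over the phases forces all visits to a vertex to use the same index, so
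\[
k^v\,\E\bm U^H=\E\tr(\bm D_1\bm S\bm D_2\bm S\cdots\bm D_e\bm S).
\]
The trace has modulus at most $k\|\bm S\|^e=k^{1+e/2}$.
\end{proof}

\subsection{Proof of the lower bound in THEOREM \ref{thm:stat}}\label{app:lower}
We prove the bound for every link of Section~\ref{sec:link} with $h''/h'$ not constant. This includes the logistic link, for which $h''/h'=1-2h$.

\medskip\noindent\textbf{STEP 1: reduce to a second moment}\\
Choose $u_*,\beta_1\in(-M,M)$ such that $h''/h'$ takes different values at $u_*$ and $u_*+\beta_1$. Let the covariates be fair coins, independent of the types. Under the alternative, the effect is $\beta_1$ and the block term is $u_*+\lambda U_{ij}$, with $\bm U$ as in \eqref{eq:U} and $2k\le K$. For $a\in\{0,1\}$ define $p_a,\lambda_a$ by $p_a\pm\lambda_a=h(u_*+a\beta_1\pm\lambda)$. Then $\theta_{ij}=p_a+\lambda_aU_{ij}$, where $a=\bm1_{\{Z_i=Z_j\}}$.

Under the null there is one block and $\theta_{ij}=p_a$. By Taylor expansion its effect is
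\[
\beta_0=h^{-1}(p_1)-h^{-1}(p_0)=\beta_1+\frac{\lambda^2}2\Big\{\frac{h''}{h'}(u_*+\beta_1)-\frac{h''}{h'}(u_*)\Big\}+o(\lambda^2).
\]
Take $\lambda^2=c_0\min\{1,\ds/d\}$ with $c_0$ small. Both models lie in $\mathcal P_K^\perp$, and $|\beta_1-\beta_0|\ge c\lambda^2$.

Let $\bm U'$ be an independent copy of $\bm U$. Given $\bm Z$, the second moment of the likelihood ratio under the null is $\E\prod_{i<j}(1+\gamma_{ij}U_{ij}U'_{ij})$, where $\gamma_{ij}=\rho\lambda_a^2/\{p_a(1-\rho p_a)\}$. Expanding the product shows that this is increasing in each $\gamma_{ij}$. So it is at most
\[
\Phi(\gamma)=\E\prod_{i<j}(1+\gamma U_{ij}U'_{ij})=\sum_H\gamma^{e(H)}(\E\bm U^H)^2,\qquad\gamma=\frac{Cc_0\ds}n .
\]
Suppose that $\Phi(\gamma)\le C_1$. Then $\PP_1(E)^2\le C_1\PP_0(E)$ for every event $E$. Let $E$ be the event that a given estimator is closer to $\beta_1$ than to $\beta_0$. Either $\PP_0(E)\ge1/(4C_1)$ or $\PP_1(E)\le1/2$, so the maximal risk is at least $c\lambda^2$.

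The same conclusion holds if $\bm S$ is random, because every realization has effect $\beta_1$. It also holds if $\Phi$ is computed after conditioning the types on an event of probability $1-o(1)$. It remains to choose $k$ and $\bm S$ so that $\Phi(\gamma)$ is bounded.

\medskip\noindent\textbf{STEP 2: the case $K^2\le n\log K$}\\
Use the Hadamard array, with $k$ the largest power of two not exceeding $\min\{K/2,n^{1/5}\}$. Here $\ds\le2\log K\le C\log(2k)$. So $z=n\gamma$ satisfies $z\le\delta\log(2k)$, where $\delta$ can be made as small as we wish through $c_0$.

An even graph has at most $e/3$ components, so Lemma~\ref{lem:had} gives $(\E\bm U^H)^2\le k^{-e/3}k^{2(e-v)}$. By \eqref{eq:count}, for $1\le e\le\sqrt n$ the graphs with $e$ edges contribute at most
\[
(4zk^{-1/3})^e\sum_{j\ge0}(k^2e/n)^j\le2\cdot2^{-e}
\]
to $\Phi(\gamma)$. The graphs with more than $\sqrt n$ edges contribute at most $2^{-\sqrt n}\Phi(2\gamma)$ in total. A crude bound on $\Phi(2\gamma)$ will therefore suffice.

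Write $U_{ij}U'_{ij}=\mathcal K(X_i,X_j)$, where $X_i=(\epsilon_i\epsilon_i',\sigma_i,\sigma_i')$ is uniform on $2k^2$ points. We use norms and inner products with respect to this uniform law. The kernel $\mathcal K$ is bounded by one, annihilates constants, and has operator norm $1/k$. For a density $f$ put $\Ent(f)=\E\varphi(f(X_1))$, where $\varphi(y)=y\log y-y+1$.

Let $r=8\sqrt k$, and split $f-1=g_1+g_2$ according to whether $f\le r$ or $f>r$. We have $\varphi(y)\ge(y-1)^2/(2r)$ for $y\le r$, and $\varphi(y)\ge(y-1)(\log r)/2$ for $y>r$. Since $\|f-1\|_1\le2$,
\[
\langle f,\mathcal Kf\rangle\le\frac{\|g_1\|_2^2}k+4\|g_2\|_1\le\Big(\frac{2r}k+\frac8{\log r}\Big)\Ent(f)\le\frac{\Ent(f)}z
\]
for small $\delta$. The empirical density $\widehat f$ of $X_1,\dots,X_n$ takes at most $(n+1)^{2k^2}$ values, and it takes the value $f$ with probability at most $\exp\{-n\Ent(f)\}$. Hence
\[
\Phi(2\gamma)\le\E\exp\big(nz\langle\widehat f,\mathcal K\widehat f\rangle+z\big)\le\exp(z)(n+1)^{2k^2}\le2^{\sqrt n},
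\]
because $k^2\le n^{2/5}$. Altogether $\Phi(\gamma)\le4$.

\medskip\noindent\textbf{STEP 3: the case $K^2>n\log K$, averaging over the block matrix}\\
Let $k=\lfloor K/2\rfloor$ and $q=n/k\ge\log^2n$. Let the entries $(S_{ab})_{a\le b}$ be independent fair signs. We condition on the event that each of the $k$ values of $\sigma_i$ is taken by at most $2q$ nodes. This event fails with probability at most $k\exp(-q/3)=o(1)$. At the cost of a factor $2$ in $\Phi$, we may instead use the unconditioned law and insert the indicator of this event for both copies. That indicator is implicit in all expectations below.

Put $\alpha=\artanh\gamma$. In the present case $\log k\asymp\log n$, and
\begin{equation}\label{eq:alpha}
\alpha^2n\le\frac{\delta\log n}{q^2},\qquad\alpha^2q^3\le\frac{\delta\log k}k,\qquad\alpha^2q^4\le\delta,
\end{equation}
where again $\delta$ is as small as we wish. The constants in this step and the next do not depend on $\delta$. Since $U_{ij}U'_{ij}=\pm1$ and $\log\cosh\alpha\ge\alpha^2/2-\alpha^4/12$,
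\begin{equation}\label{eq:prod}
\prod_{i<j}(1+\gamma U_{ij}U'_{ij})=\frac{\exp\big(\alpha\sum_{i<j}U_{ij}U'_{ij}\big)}{(\cosh\alpha)^{\binom n2}}\le C\exp\Big(-\frac{\alpha^2n^2}4+\alpha\sum_{i<j}U_{ij}U'_{ij}\Big).
\end{equation}

Let $N_{aa'}$ be the number of nodes with $(\sigma_i,\sigma'_i)=(a,a')$, and let $X_{aa'}$ be the sum of $\epsilon_i\epsilon_i'$ over these nodes. The row and column sums of $\bm N$ are at most $2q$, so $\|\bm X\|\le\|\bm N\|\le2q$. Define
\[
V=\sum_{a,a'}\binom{N_{aa'}}2,\qquad W=\sum_{a,a'}\frac{X_{aa'}^2-N_{aa'}}2 .
\]
Then $|W|\le V\le nq$ and $\|\bm X\|_F^2=n+2W$.

The sum in \eqref{eq:prod} is a bilinear form in the vectors $\bm s=(S_{ab})_{a\le b}$ and $\bm s'=(S'_{a'b'})_{a'\le b'}$:
\[
\sum_{i<j}U_{ij}U'_{ij}=\tfrac12\tr(\bm S\bm X\bm S'\bm X^T)-\tfrac12\sum_{a,a'}N_{aa'}S_{aa}S'_{a'a'}=:\bm s^T\bm\Gamma\bm s' .
\]
This expression shows that $\|\bm\Gamma\|\le\|\bm X\|^2+q\le5q^2$. In particular $\alpha^2\|\bm\Gamma\|^2\le1/2$.

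The entry of $\bm\Gamma$ indexed by $(a,b)$ and $(a',b')$ is $X_{aa'}X_{bb'}+X_{ab'}X_{ba'}$ if $a<b$ and $a'<b'$. It is half of this if exactly one of the equalities $a=b$, $a'=b'$ holds. It is $(X_{aa'}^2-N_{aa'})/2$ if both hold. Summing squares gives
\[
\|\bm\Gamma\|_F^2\le\tfrac12\|\bm X\|_F^4+\tfrac12\tr\{(\bm X\bm X^T)^2\}+V^2 .
\]
The trace is at most $\|\bm X\|^2(n+2V)$, and it is also at most $\|\bm X\|_F^4$. We obtain two bounds:
\begin{equation}\label{eq:Gamma}
\|\bm\Gamma\|_F^2\le\frac{n^2}2+2nW+5V^2+\frac n2\|\bm X\|^2+2q^4,\qquad\|\bm\Gamma\|_F^2\le2n^2+9V^2 .
\end{equation}

Because $\cosh u\le\exp(u^2/2)$, replacing $\bm s$ and then $\bm s'$ by standard Gaussian vectors increases the exponential moment. Thus
\[
\E_{\bm S,\bm S'}\exp(\alpha\bm s^T\bm\Gamma\bm s')\le\det(\bm I-\alpha^2\bm\Gamma\bm\Gamma^T)^{-1/2}\le\exp\Big(\frac{\alpha^2}2\|\bm\Gamma\|_F^2+\frac{\alpha^4}2\|\bm\Gamma\|^2\|\bm\Gamma\|_F^2\Big).
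\]
Use the first bound of \eqref{eq:Gamma} in the first term of the exponent, and the second bound in the second term. The term $\alpha^2n^2/4$ cancels against \eqref{eq:prod}. With $Y=\alpha^2n\|\bm X\|^2$, the inequalities \eqref{eq:alpha} and $Y\le1+Y^2$ leave
\begin{equation}\label{eq:three}
\Phi(\gamma)\le C\,\E\exp\big(\alpha^2nW+C_2\alpha^2V^2+C_2Y^2\big),
\end{equation}
where $C_2$ is an absolute constant.

\medskip\noindent\textbf{STEP 4: the case $K^2>n\log K$, averaging over the types}\\
By H\"older's inequality, it is enough to bound the exponential moment of three times each term in \eqref{eq:three}.

\emph{The term in $V$.} Fix $\bm\sigma$ and reveal $\bm\sigma'$ one node at a time. Each node increases $V$ by an amount in $[0,2q]$ whose conditional mean is at most $2q/k$. By convexity, for $u\ge0$,
\begin{equation}\label{eq:Vmgf}
\E\exp(uV)\le\Big(1+\frac{\exp(2uq)-1}k\Big)^n\le\exp\big[q\{\exp(2uq)-1\}\big].
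\end{equation}
Taking $2uq=\log x$ gives $\PP(V\ge2q^2x)\le\exp(-\frac12qx\log x)$ for $x\ge8$. Now write $V=2q^2x$, so that $x\le k$. If $x\le8$, then $\alpha^2V^2\le C$ by \eqref{eq:alpha}. If $x\ge8$, then
\[
\alpha^2V^2=4\alpha^2q^4x^2\le4\delta qx^2\,\frac{\log k}k\le4\delta qx\log x .
\]
Summing over unit intervals of $x$ gives $\E\exp(3C_2\alpha^2V^2)\le C$ for small $\delta$.

\emph{The term in $W$.} Put $u=3\alpha^2n$. By \eqref{eq:alpha}, $2uq\le1/2$. Given $\bm\sigma$ and $\bm\sigma'$, the entries of $\bm X$ are independent sums of fair signs, and those with $N_{aa'}\le1$ do not contribute to $W$. If $X$ is a sum of $N$ fair signs and $2\le N\le2q$, then
\[
\E\exp\{u(X^2-N)/2\}\le\exp(-uN/2)(1-uN)^{-1/2}\le\exp\Big\{2u^2\binom N2\Big\}.
\]
Hence $\E\exp(uW)\le\E\exp(2u^2V)\le\E\exp(V/q^2)$, which is bounded by \eqref{eq:Vmgf}.

\emph{The term in $Y$.} For $k\times k$ matrices $\bm M_i$ and independent fair signs, \citet{Tropp} shows that $\PP(\|\sum_i\pm\bm M_i\|\ge x)\le2k\exp\{-x^2/(2v)\}$, where $v=\max\{\|\sum_i\bm M_i\bm M_i^T\|,\|\sum_i\bm M_i^T\bm M_i\|\}$. Given $\bm\sigma$ and $\bm\sigma'$, the matrix $\bm X$ is such a sum with $v\le2q$. By \eqref{eq:alpha} and $q\ge\log^2n$,
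\[
\PP(Y\ge y)\le n\exp\Big(-\frac{yq}{4\delta\log n}\Big)\le n^{1-y/(4\delta)} .
\]
Also $Y\le4\delta\log n$, so $\exp(3C_2Y^2)\le n^{12C_2\delta Y}$. The event $Y\le1$ contributes a constant to $\E\exp(3C_2Y^2)$. For small $\delta$, summing over unit intervals shows that the event $Y>1$ does too.

Thus $\Phi(\gamma)\le C$ in both cases, and the proof is complete. \qed

\subsection{Proof of THEOREM \ref{thm:ld}}
\mbox{}

\medskip\noindent\textbf{STEP 1: match the small subgraphs}\\
A \emph{sign array with $q$ types} is an array $R_{ij}\in\{-1,1\}$ that is a symmetric function of i.i.d. node types taking at most $q$ values. The next lemma follows from the argument of \citet{ELS}.

\begin{lemma}\label{lem:els}
For every $L\ge2$ there are an integer $q$, a number $\omega\in(0,1/2]$, and sign arrays $\bm R_0,\bm R_1$ with $q$ types, such that $\E\bm R_1^H=\omega^{e(H)}\E\bm R_0^H$ whenever $v(H)\le L$.
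\end{lemma}
\begin{proof}
List the connected graphs with between $2$ and $L$ vertices, up to isomorphism, as $H_1,\dots,H_r$, in nondecreasing order of $v+e$. Classifying homomorphisms by their images gives
\[
\hom(H_i,H_j)=\sum_l\mathrm{surj}(H_i,H_l)\,\mathrm{inj}(H_l,H_j)/\mathrm{aut}(H_l).
\]
Here surj counts homomorphisms that are onto both vertices and edges, inj counts injective homomorphisms, and aut counts automorphisms. The matrices surj and inj are triangular with positive diagonals. So the matrix $[\hom(H_i,H_j)]$ is nonsingular.

Take as types the vertices of the disjoint union of $H_1,\dots,H_r$, together with one isolated vertex. Give each vertex of $H_j$ probability $x_j>0$, and give the isolated vertex the remaining probability. Let $\bm Q_x$ be the $0$--$1$ array recording whether two nodes have adjacent types. Since $H_i$ is connected,
\[
\E\bm Q_x^{H_i}=\sum_jx_j^{v(H_i)}\hom(H_i,H_j).
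\]
Fix a point $x$ with equal and sufficiently small coordinates. The Jacobian of these $r$ moments at $x$ is nonsingular, so they attain all nearby values as $x$ varies. Hence for $\omega<1$ close to $1$ there is an $x'$ such that $\bm Q_{x'}$ has the same $r$ moments as the array $\frac12+\omega(\bm Q_x-\frac12)$. Moments factor over components, so the two arrays agree on all $H$ with $v(H)\le L$. This agreement is preserved by an affine map of the entries. Thus $\bm R_0=2\bm Q_x-1$ and $\bm R_1=2\bm Q_{x'}-1$ satisfy the stated identity. Replacing each array by an entrywise product of $j$ independent copies replaces $\omega$ by $\omega^j$, which is at most $1/2$ for large $j$.
\end{proof}

\noindent\textbf{STEP 2: construct the two models}\\
Apply the lemma with $L=\lceil20/\varepsilon\rceil$. Let $k$ be the largest power of two not exceeding $\dc^{1-\varepsilon/2}/2$. Let $\bm U$ be the Hadamard array, independent of $\bm R_0$ and $\bm R_1$, and let the covariates be independent fair coins. Fix $p_0<p_1$ close to $1/2$ with $p_0+p_1=1$. Put $\lambda^2=c_0\min\{1,\dc^{1-\varepsilon}/d\}$, with $c_0$ small. With $a=\bm1_{\{Z_i=Z_j\}}$, define
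\[
\text{model 0: }\ \theta_{ij}=p_a+\omega\lambda R_{0,ij}U_{ij},\qquad
\text{model 1: }\ \theta_{ij}=p_a+\lambda R_{1,ij}U_{ij}.
\]
Both have the form \eqref{eq:example}, with at most $2kq\le K$ blocks once $K_0$ is large. The choices of $p_0$ and $c_0$ depend only on $M$, and both models lie in $\mathcal P_K^\perp$. By \eqref{eq:betalambda}, $\beta_1-\beta_0=\beta(\lambda)-\beta(\omega\lambda)\ge c\lambda^2$.

Condition on $\bm Z$. Let $\bm P=\rho\bm\theta$ and $\bar P_{ij}=\rho p_a$, and put $m_l(H)=\E_l(\bm P-\bar{\bm P})^H$ for $l=0,1$. These moments factor over components. By Lemmas~\ref{lem:had} and~\ref{lem:els}, they vanish unless $H$ is even, and
\begin{equation}\label{eq:moments}
|m_l(H)|\le(\rho\lambda)^ek^{e/2-\rk(H)},\qquad m_0(H)=m_1(H)\ \text{ if }v(H)\le L .
\end{equation}
In both models $P_{ij}(1-P_{ij})\ge v_0$ for some $v_0\ge c\rho$. Put $z=n(\rho\lambda)^2/v_0$ and $D=n^{\varepsilon/10}$. For small $c_0$ we have $z\le\dc^{1-\varepsilon}$. For large $K_0$ it follows that
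\begin{equation}\label{eq:ldpar}
4z/k\le\dc^{-\varepsilon/4}\le1/2,\qquad k^2D^5/n\le1/4 .
\end{equation}

\medskip\noindent\textbf{STEP 3: reduce to a sum over graphs}\\
This step is the bound of \citet{SchrammWein} and \citet{Rush}, which we prove in the form needed. Define numbers $w(H)$ recursively by
\begin{equation}\label{eq:w}
m_1(H)=\sum_{H'\subset H}w(H')\,m_0(H\setminus H'),
\end{equation}
so that $w(\emptyset)=1$. Since $\bm A$ is binary, we may take $f$ to be multilinear. Let $\partial_Hf$ be its mixed derivative in the entries indexed by $H$. Then
\[
\E_1f(\bm A)=\sum_Hw(H)\,\E_0[\partial_Hf(\bm P)].
\]
Indeed, for a monomial in $\bm A-\bar{\bm P}$ this is \eqref{eq:w}, and both sides are linear in $f$. The term $H=\emptyset$ equals $\E_0f(\bm A)$.

The expansion $f(\bm A)=\sum_H\partial_Hf(\bm P)(\bm A-\bm P)^H$ is orthogonal given $\bm P$. By Jensen's inequality,
\[
\Var_0f\ge\E_0\Var(f\mid\bm P)\ge\sum_{H\ne\emptyset}v_0^{e(H)}\big(\E_0[\partial_Hf(\bm P)]\big)^2 .
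\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:cs}
(\E_1f-\E_0f)^2\le\Var_0f\sum_{1\le e(H)\le D}w(H)^2v_0^{-e(H)} .
\end{equation}

\medskip\noindent\textbf{STEP 4: bound the sum}\\
The solution of \eqref{eq:w} is unique. Therefore $w$ factors over components, as $m_0$ and $m_1$ do. By \eqref{eq:moments}, $w(H)=0$ for nonempty $H$ with $v(H)\le L$. Solving the recursion gives
\[
w(H)=\sum_{j\ge0}(-1)^j\sum m_1(H_0)m_0(H_1)\cdots m_0(H_j),
\]
where the inner sum is over ordered partitions of the edges of $H$ with $H_1,\dots,H_j$ nonempty. Only partitions into even graphs contribute. In particular $w(H)=0$ unless $H$ is even.

Let $H$ be connected and even, and fix a spanning tree. There are $g=e-v+1$ edges outside the tree. An even subgraph is determined by which of these edges it contains, and a nonempty one contains at least one of them. Hence $j\le g$, and at most $(g+1)^g$ partitions contribute. In each of them $\sum_i\rk(H_i)\ge v-1$, because spanning forests of the parts together connect $H$. So \eqref{eq:moments} yields
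\[
w(H)^2v_0^{-e}\le(g+1)^{2g}(z/n)^ek^{e-2v+2}.
\]
If $e\le D$, then $(g+1)^{2g}\le4D^{4(e-v)}$. This is an equality for $g=1$, and for $g\ge2$ it follows from $g+1\le e$. By \eqref{eq:count} and \eqref{eq:ldpar}, the connected graphs contribute at most
\[
4k^2\sum_{e>L}\Big(\frac{4z}k\Big)^e\sum_{j\ge0}\Big(\frac{k^2D^5}n\Big)^j\le2\dc^{-3}
\]
to the sum in \eqref{eq:cs}. Since $w$ factors over components, the whole sum is at most $\exp(2\dc^{-3})-1\le\dc^{-2}$.

This proves \eqref{eq:ld} conditionally on $\bm Z$. The covariates have the same law in both models, and $\E\Var_0(f\mid\bm Z)\le\Var_0f$, so \eqref{eq:ld} also holds unconditionally. Finally, if $f$ has root mean squared error at most $r$ in both models, then \eqref{eq:ld} gives $\beta_1-\beta_0\le3r$. \qed

\subsection{Proof of THEOREM \ref{thm:link}}
\mbox{}

\medskip\noindent\textbf{STEP 1: lower bounds}\\
Two one-block models that differ only in their effects, by $c(nd)^{-1/2}$, have Kullback--Leibler divergence at most $1/2$ for small $c$. This gives the lower bound $c(nd)^{-1/2}$ for every link. When $h''/h'$ is not constant, Section~\ref{app:lower} gives the lower bound $c\min\{1,(\log K)/d\}$.

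\medskip\noindent\textbf{STEP 2: a pilot estimate}\\
For the upper bounds we use a standard one-step correction with sample splitting. Attach an independent fair coin $\zeta_{ij}=\zeta_{ji}\in\{0,1\}$ to each dyad. Given $(\bm\tau,\bm Z)$, the network $(1-\zeta_{ij})A_{ij}$ is a blockmodel with at most $2K$ blocks and link probabilities $\rho\theta_{ij}/2$. We compute a pilot $\widehat{\bm\theta}$ from this network, and write $\mathcal E=n^{-2}\sum_{i\ne j}(\widehat\theta_{ij}-\theta_{ij})^2$.

The spectral pilot has $\E\mathcal E\le CK/d$ by \eqref{eq:spec}, whose proof did not use the form of the link. For a $k$-block matrix of link probabilities bounded by a known $r$, \citet{KTV} show that least squares over such matrices has expected mean squared error at most $Cr\{(\log k)/n+k^2/n^2\}$. The least squares pilot therefore has $\E\mathcal E\le C(\log K+K^2/n)/d\le C(\log K)/d$. On unlike dyads we project the pilot onto $[h(-M),h(M)]$, which does not increase $\mathcal E$.

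\medskip\noindent\textbf{STEP 3: the corrected estimator}\\
Let $n_z$ be the number of nodes with covariate $z$. For a symmetric array $\bm y$, define the following sums over ordered pairs:
\[
\langle\bm y\rangle_0=\frac2{n_0n_1}\sum_{Z_i=0,\,Z_j=1}\zeta_{ij}y_{ij},\qquad
\langle\bm y\rangle_1=\sum_{z=0}^1\frac1{n_z^2}\sum_{i\ne j,\,Z_i=Z_j=z}\zeta_{ij}y_{ij}.
\]
We work on the event that $n_0,n_1\ge\kappa n/2$ and $\langle\bm1\rangle_0\ge1/2$, which fails with probability at most $C\exp(-cn)$. For $|b|\le M$ let $f_b(p)=h(h^{-1}(p)+b)$. With $\bm Y=\bm A/\rho$ and all operations entrywise, put
\[
\widehat\Psi(b)=\big\langle f_b(\widehat{\bm\theta})+f_b'(\widehat{\bm\theta})(\bm Y-\widehat{\bm\theta})\big\rangle_0-\langle\bm Y\rangle_1 .
\]
Let $\widehat\beta$ minimize $|\widehat\Psi|$ over a grid of mesh $1/n$ in $[-M,M]$.

Write $g_{b,ij}=h(B_{\tau_i\tau_j}+b)$ and $\Psi(b)=\langle\bm g_b-\bm g_\beta\rangle_0$. Since $c|b-\beta|\le|\Psi(b)|\le C|b-\beta|$, we have $|\widehat\beta-\beta|\le C(\sup_b|\widehat\Psi-\Psi|+1/n)$. Taylor's theorem gives
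\begin{align*}
|\widehat\Psi(b)-\Psi(b)|\le{}&C\sup_p|f_b''(p)|\,\mathcal E+\big|\langle f_b'(\widehat{\bm\theta})(\bm Y-\bm\theta)\rangle_0\big|\\
&+\big|\langle\bm Y-\bm\theta\rangle_1\big|+\big|\langle\bm g_\beta\rangle_1-\langle\bm g_\beta\rangle_0\big| .
\end{align*}

Given the types, covariates, coins and pilot, the second and third terms are absolute values of centered sums with variance at most $C/(nd)$. The same variance bound holds for the derivative in $b$ of the second sum. Bounding its supremum by its value at $b=0$ plus the integral of the absolute derivative, we see that the two terms contribute at most $C(nd)^{-1/2}$ in expectation.

In the last term, replacing each $\zeta_{ij}$ by $1/2$ and adding the diagonal entries causes an expected error of at most $C/n$. What remains is $\frac12\sum_{i,j}u_iu_jg_{\beta,ij}$, where $u_i=(2Z_i-1)/n_{Z_i}$. Since $\sum_iu_i=0$, we may replace $g_{\beta,ij}$ by its doubly centered version under $\bm\pi$. In $\mathcal P_K^\perp$ the blocks are i.i.d. with law $\bm\pi$ given $\bm Z$. The terms with $i<j$ are then centered and uncorrelated, and $|u_i|\le C/n$. So the last term has expectation at most $C/n$. In total,
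\[
\E|\widehat\beta-\beta|\le C(nd)^{-1/2}+C\sup_{b,p}|f_b''(p)|\;\E\mathcal E .
\]
The two pilots give the two stated upper bounds. If $h''/h'$ is constant, then every $f_b$ is affine and the second term vanishes for either pilot. \qed

\end{document}
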